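# On Transformations that Preserve Asymmetric LSH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which functions of a similarity can be realized exactly, up to a constant factor, as collision probabilities of an asymmetric hash. For *symmetric* hashes, Chierichetti and Kumar showed that the transformations preserving hashability are the summable power series with nonnegative *coefficients*. We show that for *asymmetric* hashes, among transformations that do not vanish as the similarity tends to one, they are the absolutely summable power series with positive *values*. We determine the worst-case constant factor up to a logarithm in the exponent. We also obtain corresponding characterizations for Hamming distance, inner product and Euclidean distance. Finally, we give a nearly constant similarity of bounded max-norm that is not proportional to any collision probability.

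## 1 Introduction

Suppose a similarity $S$ has a locality sensitive hash (LSH) in the sense of Charikar (2002), that is, $\mathbb P[h(x)=h(y)]=S(x,y)$. For which functions $\varphi$ must $\varphi(S)$ have one too? Concatenating hashes gives powers of $S$, and mixing hashes gives convex combinations. Chierichetti and Kumar (2015) proved that nothing else is possible: on $[0,1)$, the LSH-preserving functions are the scaled probability generating functions.

An asymmetric hash applies different mappings to $x$ and $y$. We ask when there is one with
$$\mathbb P[f(x)=g(y)]=\varphi(S(x,y))/C\qquad\text{for all }x,y, \tag{1}$$
where $C$ depends only on $\varphi$. Such a hash retrieves each database point with probability exactly proportional to its score, and counting collisions gives unbiased estimates of sums of scores.

Aumüller, Christiani, Pagh and Silvestri (2018) showed that asymmetry permits new collision probability functions, and asked for a characterization of the achievable ones. They realize, up to a constant factor, every positive polynomial of the relative Hamming distance that has no complex root with real part in $(0,1)$. On the sphere they realize certain compositions of polynomials with angular hashes. Charikar and Siminelakis (2019) use their hashes to approximate log-convex kernels. In another direction, Neyshabur, Makarychev and Srebro (2014) showed that a similarity of bounded max-norm becomes an asymmetric collision probability after it is scaled *and shifted*. A shift changes ratios of probabilities, so this does not give (1).

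We characterize the functions $\varphi$ for which (1) is always possible, assuming only that $\varphi(p)$ does not tend to zero as $p\uparrow1$. The Taylor coefficients of $\varphi$ must be absolutely summable, and $\varphi$ must be positive on $(0,1)$ (Section 3). These two conditions are also sufficient (Section 4). In particular, this settles the question for every nondecreasing transformation. If the sum of the absolute coefficients is $K$ times the minimum of $\varphi$, our construction loses a factor $\exp(O(K\log 2K))$, whatever the degree of $\varphi$. A factor $\exp(\Omega(K))$ can be necessary.

We then turn to specific spaces (Section 5). Up to a constant factor, we answer the question of Aumüller et al. for all continuous functions on Hamming space and the sphere that are nonzero at the two extreme distances. On Euclidean space we answer it for all continuous functions bounded away from zero. Last, we show that the shift of Neyshabur et al. cannot be removed in general, even when all values of the similarity lie in $[0.99,1.01]$ (Section 6).

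Our problem resembles that of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005), which turn a coin of bias $p$ into a coin of bias $\varphi(p)$. Here the coin is a collision, and neither mapping sees its outcome. As a result, continuity and positivity are far from sufficient.

## 2 Asymmetric Hashing

An **asymmetric hash** over $\mathcal X,\mathcal Y$ is a distribution over pairs $f:\mathcal X\to\Gamma$, $g:\mathcal Y\to\Gamma$, for some alphabet $\Gamma$.

**Definition 1.** A similarity $S:\mathcal X\times\mathcal Y\to[0,\infty)$ is **hashable** if $S(x,y)=\mathbb P[f(x)=g(y)]$ for some asymmetric hash. Its **scale** $\Delta(S)$ is the infimum of the $C>0$ for which $S/C$ is hashable.

For infinite domains, we require this representation, and the similar ones below, on every pair of finite subsets, with the same constant.

**Definition 2.** A function $\varphi:[0,1]\to[0,\infty)$ is **preserving with scale $C$** if $\Delta(\varphi(S))\le C$ for every hashable $S$. It is **preserving** if this holds for some finite $C$.

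For a real power series $\varphi(p)=\sum_k c_kp^k$, write $\|\varphi\|=\sum_k|c_k|$. We call the series **summable** if $\|\varphi\|<\infty$. This norm is submultiplicative. Logarithms are natural and $0^0=1$.

**Lemma 1.**

(a) The scale is countably subadditive and submultiplicative. A bound $\Delta\le C$ passes to pointwise limits.

(b) If $S$ is hashable, then $\Delta(S^k)\le1$ and $\Delta(1-S^k)\le2$ for every integer $k\ge0$.

(c) If $\Delta(S)\le C$ and $b>0$, there is a random pair of sets $A,B$ with
$$S(x,y)+b=\frac{(b+C)^2}{b}\,\mathbb P[x\in A,\ y\in B].$$

*Proof.* On finite domains, the hashable similarities form a polytope containing $0$ and $1$. Concatenating independent hashes shows that it is closed under products. This gives (a) and the first part of (b).

Next, assign independent random signs $\sigma(\gamma)$ to the symbols. If $(f,g)$ has collision probability $P$, then $(\sigma\circ f,-\sigma\circ g)$ has collision probability $(1-P)/2$. This completes (b).

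For (c), take a hash for $P=S/C$ and keep each symbol independently with probability $q=b/(b+C)$. Let $A$ and $B$ consist of the objects whose symbols are kept. Then $\mathbb P[x\in A,y\in B]=q^2+q(1-q)P$. ∎

## 3 No Hash without a Positive Power Series

### 3.1 Continuity

We make no regularity assumption on $\varphi$. Continuity follows from the triangular matrix argument that Neyshabur and Srebro (2015) used to rule out asymmetric hashes for unbounded inner products.

The max-norm $\|M\|_{\max}$ is the minimum of $\max_{i,j}\|u_i\|_2\|v_j\|_2$ over factorizations $M_{ij}=u_i^\top v_j$. A hashable matrix has max-norm at most $1$ (Neyshabur et al., 2014). The $N\times N$ matrix $G_N(i,j)=\mathbf 1[i\le j]$ has max-norm $\Omega(\log N)$ (Forster et al., 2003).

**Lemma 2.** If $\varphi$ is preserving with scale $C$, then $\varphi\le C$ and $\varphi$ is continuous on $[0,1)$.

*Proof.* Constant similarities give $\varphi\le C$. A $0/1$ matrix with a single nonzero entry is hashable. Hence $s+(t-s)G_N$ is hashable whenever $0\le s\le t$ and $s+N^2(t-s)\le1$. Applying $\varphi$ to it gives $\varphi(s)+(\varphi(t)-\varphi(s))G_N$, so
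$$|\varphi(t)-\varphi(s)|\,\|G_N\|_{\max}\le2C.$$
For any $p<1$ and any $N$, this applies to all $s\le t$ sufficiently close to $p$. ∎

### 3.2 Summable coefficients

Let $X$ be uniform on $[q]^d$. Independently for each $i$, let $Y_i=X_i$ with probability $\rho+(1-\rho)/q$, and otherwise let $Y_i$ be a uniformly chosen different symbol. We allow $\rho\in[0,1]$, and $\rho\in[-1,1]$ when $q=2$. There are mutually orthogonal projections $\Pi_0,\dots,\Pi_d$, summing to the identity, such that
$$\mathbb E[u(X)v(Y)]=\sum_k\rho^k\langle\Pi_ku,\Pi_kv\rangle$$
(O'Donnell, 2014, Chapter 8).

Apply this to the indicators $u_\gamma,v_\gamma$ of $\{f=\gamma\}$ and $\{g=\gamma\}$. Since $\sum_\gamma\mathbb E u_\gamma^2=\sum_\gamma\mathbb E v_\gamma^2=1$, Cauchy–Schwarz shows that for every asymmetric hash,
$$F(\rho)=\mathbb P[f(X)=g(Y)]\quad\text{is a polynomial with }\|F\|\le1. \tag{2}$$

We also use the following fact. Suppose power series of norm at most $C$ converge pointwise on $[0,1)$. Then their coefficients converge, and the series converge on $(-1,1)$ to a series of norm at most $C$. Indeed, every subsequence has a further subsequence whose coefficients converge, and the resulting series is determined by its values on $[0,1)$.

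**Lemma 3.** Let $\varphi:[0,1]\to[0,C]$ be continuous on $[0,1)$. Let $S$ be the fraction of agreeing coordinates on $[q]^d$. If $\Delta(\varphi(S))\le C$ for all $q,d$, then on $[0,1)$ the function $\varphi$ is a power series of norm at most $C$.

*Proof.* Let $B_d(p)=\mathbb E\,\varphi(\mathrm{Bin}(d,p)/d)$, a polynomial of degree at most $d$. By (2), the polynomial $\rho\mapsto B_d(\rho+(1-\rho)/q)$ has norm at most $C$. Letting $q\to\infty$ gives $\|B_d\|\le C$. By the law of large numbers, $B_d\to\varphi$ on $[0,1)$. ∎

### 3.3 No interior zeros

The next lemma is an anti-concentration bound of the kind used for the gap Hamming problem (Chakrabarti and Regev, 2012; Vidick, 2012). Its proof runs two martingales in opposite directions, an idea used in continuous time by Courtade, Fathi and Mikulincer (2024).

**Lemma 4.** Let $X,Y$ be independent and uniform on subsets of $\{\pm1\}^d$ of densities $\alpha,\beta>0$. Then
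$$\mathrm{Var}(X^\top Y)\ge d-2\log\frac1{\alpha\beta}.$$

*Proof.* Put
$$U_i=X_i-\mathbb E[X_i\mid X_{>i}],\qquad V_i=Y_i-\mathbb E[Y_i\mid Y_{<i}],\qquad R=\sum_iU_iV_i.$$
The $U_i$ are centered and orthogonal, so $\mathbb ER=0$ and $\mathbb ER^2=v$, where $v=\sum_i\mathbb EU_i^2\,\mathbb EV_i^2$. We have $\mathbb E[U_iX_j]=0$ for $j>i$ and $\mathbb E[V_iY_j]=0$ for $j<i$. Thus $\mathrm{Cov}(R,X^\top Y)=v$, and Cauchy–Schwarz gives $\mathrm{Var}(X^\top Y)\ge v$.

Write $\mathbb EU_i^2=1-a_i$, where $a_i=\mathbb E\big[(\mathbb E[X_i\mid X_{>i}])^2\big]$, and similarly $\mathbb EV_i^2=1-b_i$. A sign of mean $m$ has relative entropy at least $m^2/2$ from a uniform sign. The chain rule therefore gives $\sum a_i\le2\log(1/\alpha)$ and $\sum b_i\le2\log(1/\beta)$. Finally, $v\ge d-\sum a_i-\sum b_i$. ∎

**Lemma 5.** Let $\psi:[-1,1]\to[0,C]$ be continuous on $(-1,1)$. Suppose $\psi(x^\top y/d)$ has scale at most $C$ over $\{\pm1\}^d$ for infinitely many $d$. Then on $(-1,1)$ the function $\psi$ is a power series of norm at most $C$. If $\psi(0)>0$, then
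$$(\log\psi)''(0)\ge-4\log\frac C{\psi(0)}.$$

*Proof.* Take a hash for $\psi(x^\top y/d)/C$, and let $F_d$ be its polynomial (2). Then $F_d\to\psi/C$ on $(-1,1)$. This proves the first claim, and shows that the derivatives at zero converge. It remains to prove $(\log F_d)''(0)\ge4\log F_d(0)$ when $F_d(0)>0$.

A $\rho$-correlated pair has density $\prod_i(1+\rho x_iy_i)$ with respect to an independent uniform pair $X,Y$. The first two derivatives of this density at $\rho=0$ are $x^\top y$ and $(x^\top y)^2-d$. Hence
$$(\log F_d)''(0)=\mathrm{Var}\big(X^\top Y\mid f(X)=g(Y)\big)-d.$$

Condition further on $f$, $g$ and the common symbol $\gamma$. Then $X,Y$ are independent and uniform on two buckets, of densities $\alpha_\gamma,\beta_\gamma$. By the law of total variance and Lemma 4,
$$(\log F_d)''(0)\ge-4\,\mathbb E\big[\log(\alpha_\gamma\beta_\gamma)^{-1/2}\mid\text{collision}\big].$$
Jensen's inequality finishes the proof, because
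$$\mathbb E\big[(\alpha_\gamma\beta_\gamma)^{-1/2}\mid\text{collision}\big]=\frac{\mathbb E_{f,g}\sum_\gamma\sqrt{\alpha_\gamma\beta_\gamma}}{F_d(0)}\le\frac1{F_d(0)}.\qquad∎$$

**Theorem 3.1.** Let $\varphi$ be preserving with scale $C$. On $[0,1)$, it is a power series of norm at most $C$. For every $p\in(0,1)$ with $\varphi(p)>0$,
$$\min(p,1-p)^2\,(\log\varphi)''(p)\ge-4\log\frac C{\varphi(p)}. \tag{3}$$
Moreover, either $\varphi=0$ on $[0,1)$ or $\varphi>0$ on $(0,1)$.

*Proof.* The fraction of agreeing coordinates is hashable, by sampling a coordinate. So the first claim follows from Lemmas 2 and 3.

Let $h=\min(p,1-p)$. Over $\{\pm1\}^d$, the similarity
$$p+h\,\frac{x^\top y}{d}=(p-h)+2h\cdot\frac{1+x^\top y/d}{2}$$
is hashable, since $p-h\ge0$ and $p+h\le1$. Lemma 5 with $\psi(a)=\varphi(p+ha)$ gives (3).

Suppose the series is not identically zero but has a zero of order $m$ at $p_0\in(0,1)$. As $p\to p_0$, we have $(\log\varphi)''(p)=-m/(p-p_0)^2+O(1)$. The right side of (3) diverges only logarithmically, a contradiction. ∎

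## 4 Hashing a Positive Power Series

Call $p^k$ and $1-p^k$, for integers $k\ge0$, **elementary factors**. By Lemma 1, it suffices to write $\varphi$ as a nonnegative combination of short products of elementary factors.

For a polynomial that is positive on $[0,1]$, a classical theorem of Bernstein gives such a representation with the factors $p$ and $1-p$. We need one for infinite series, with bounds that do not depend on the degree. We obtain it from an unbiased estimator of $\varphi(p)$ that is nonnegative on every outcome.

### 4.1 Estimating all powers at once

Fix $n\ge7$ and let $N=2n^4+n$. For $p\in[0,1)$, let $T_0,\dots,T_n$ be independent nonnegative integers with $\mathbb P[T_i\ge t]=p^t$. Put
$$T=\sum_iT_i,\qquad \hat p=\frac T{T+n}.$$
We apply inverse binomial sampling (Haldane, 1945), in curtailed form (Girshick, Mosteller and Savage, 1946), to coarsened versions of this one sample.

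**Lemma 6.** Let $k=rh$, where $h\ge1$ and $0\le r\le2n^2$ are integers, and either $h=1$ or $r\ge n^2$. There is a function $W_k$ of the numbers $\min(\lfloor T_i/h\rfloor,N)$, not depending on $p$, with values in $[0,1]$, such that
$$\mathbb EW_k=p^k\qquad\text{and, on every outcome,}\qquad|W_k-\hat p^k|\le4/n.$$

*Proof.* Define
$$u_k(t)=\prod_{i=1}^n\Big(1-\frac k{t+i}\Big)_+ .$$

*Construction.* Let $Z_i=\lfloor T_i/h\rfloor$ and $Z=\sum_iZ_i$. The string $1^{Z_0}0\,1^{Z_1}0\cdots1^{Z_n}0$ is distributed as independent bits of mean $p^h$, read until the $(n+1)$st zero.

- If its length is at most $N$, put $W_k=u_r(Z)$.
- Otherwise its first $N$ bits contain $j\le n$ zeros. Put $W_k=\prod_{i=0}^{j-1}\big(1-\frac r{N-i}\big)$.

The case and the value are determined by the numbers $\min(Z_i,N)$. In the first case, given $Z$, the first $n$ zeros are uniformly placed among $Z+n$ positions. In the second, given $j$, the zeros are uniformly placed among $N$ positions. In both cases $W_k$ is the conditional probability that the string starts with $r$ ones. Thus $\mathbb EW_k=p^{hr}$.

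*Comparing $W_k$ with $u_k(T)$.* In the second case, $T\ge hZ\ge h(N-n)$. Both numbers then lie in $[1-nr/(N-n),1]$, an interval of length at most $1/n$.

In the first case they are equal if $h=1$, so suppose $r\ge n^2$. Let $w(t)=(1-k/t)_+^n$, with $w(0)=0$. This function is nondecreasing. It is also $1/k$-Lipschitz, since with $s=k/t<1$ we have $kw'(t)=ns^2(1-s)^{n-1}\le1$. For $1\le i\le n$, both $h(Z+i)$ and $T+i$ lie in $[hZ,h(Z+n+1)]$. So $W_k$ and $u_k(T)$ both lie between the values of $w$ at these endpoints, and differ by at most $(n+1)/r\le2/n$.

*Comparing $u_k(T)$ with $\hat p^k$.* Abbreviate $u_l=u_l(T)$. We have $u_l=0$ for $l>T$, and
$$u_{l+1}=u_l\,\frac{T-l}{T+n-l}\qquad(l\le T).$$
In particular, $u_l\le\hat p^l$. Using this last bound with $n-1$ in place of $n$, and writing $z=T/(T+n-1)$, we get for $l\le T$
$$0\le\hat p\,u_l-u_{l+1}=\frac{ln}{(T+n)^2}\prod_{i=1}^{n-1}\Big(1-\frac l{T+i}\Big)\le\frac{ln\,z^l}{(T+n)^2}.$$
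For $l>T$ the difference is zero. Multiply by $\hat p^{k-1-l}\le z^{k-1-l}$ and sum over $l<k$. Since $1/(T+n)\le(1-z)/(n-1)$, we get for $k\ge2$
$$0\le\hat p^k-u_k\le\frac n{(n-1)^2}\binom k2z^{k-1}(1-z)^2\le\frac n{(n-1)^2}\le\frac2n.$$
For $k\le1$ we have $u_k=\hat p^k$. ∎

### 4.2 A positive representation

**Theorem 4.1.** Let $\|\varphi\|\le1$ and $\varphi\ge\delta>0$ on $[0,1]$, and put $n=\lceil7/\delta\rceil$. Then $\varphi$ is a countable nonnegative combination of products of at most $2n+2$ elementary factors, with total weight $n^{O(n)}$.

*Proof.* We first simplify $\varphi$ in two steps. Each step subtracts only nonnegative multiples of $p^k$ and of $p^k-p^l=p^k(1-p^{l-k})$ with $k\le l$. These already have the required form.

*Reducing the number of terms.* Split $\varphi=\varphi^+-\varphi^-$ according to the signs of the coefficients, and put $m^\pm=\|\varphi^\pm\|$. There are nondecreasing integer-valued functions $k^\pm$ on $[0,m^\pm)$ with
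$$\varphi^\pm(p)=\int_0^{m^\pm}p^{k^\pm(s)}\,ds.$$
Extend each integrand by zero. It is then nonincreasing in $s$, with values in $[0,1]$. Replace $\varphi^+$ by its right Riemann sum and $\varphi^-$ by its left Riemann sum, both with mesh $1/n$:
$$\varphi_1(p)=\frac1n\sum_{1\le j<nm^+}p^{k^+(j/n)}-\frac1n\sum_{0\le j<nm^-}p^{k^-(j/n)}.$$
Since $m^+>0$ and $m^++m^-\le1$, there are at most $n$ terms. We have $0\le\varphi-\varphi_1\le2/n$. Comparing integrands shows that $\varphi-\varphi_1$ has the required form, with total weight at most $2$.

*Rounding the exponents.* For each exponent $k$ of $\varphi_1$, let $h=\max(1,\lfloor k/n^2\rfloor)$. Round $k$ to a multiple $rh$ of $h$, upward in positive terms and downward in negative terms. Then $r\le2n^2$, and either $h=1$ and nothing changes, or $r\ge n^2$. For real $0<k\le l$, writing $p=e^{-s}$ gives
$$0\le p^k-p^l\le(l-k)se^{-ks}\le(l-k)/k. \tag{4}$$
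So each power changes by at most $1/n^2$. We obtain
$$\varphi_2(p)=\frac1n\sum_{j=1}^{n'}\sigma_jp^{k_j},\qquad n'\le n,\quad\sigma_j=\pm1,$$
where each $k_j=r_jh_j$ is as in Lemma 6 and $\varphi_2\ge\delta-3/n$ on $[0,1]$. The difference $\varphi-\varphi_2$ has the required form, with total weight at most $3$.

*Representing $\varphi_2$.* Let $W=\frac1n\sum_j\sigma_jW_{k_j}$, with all the estimators computed from the same $T_0,\dots,T_n$. Then $\mathbb EW=\varphi_2(p)$, and on every outcome
$$1\ge W\ge\varphi_2(\hat p)-4/n\ge\delta-7/n\ge0.$$

The thresholds $th_j$, for $1\le t\le N$ and $j\le n'$, divide the nonnegative integers into at most $nN+1$ intervals. The value of $W$ depends only on which interval contains each $T_i$. An interval $[k,l)$ has probability $p^k(1-p^{l-k})$, and the last interval $[k,\infty)$ has probability $p^k$.

Expanding $\mathbb EW$ therefore writes $\varphi_2$ as a sum of at most $(nN+1)^{n+1}$ products. Each has at most $2n+2$ elementary factors and a weight in $[0,1]$. This is an identity of polynomials, so it also holds at $p=1$. ∎

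### 4.3 The characterization

**Theorem 4.2.** Let $\varphi:[0,1]\to[0,\infty)$ satisfy $\limsup_{p\uparrow1}\varphi(p)>0$. Then $\varphi$ is preserving if and only if it is positive on $(0,1)$ and agrees on $[0,1)$ with a summable power series.

*Proof.* Necessity is Theorem 3.1. For sufficiency, write the series as $\Phi(p)=p^m\psi(p)$ with $\psi(0)\ne0$. Then $\psi$ is summable and positive on all of $[0,1]$. By Theorem 4.1 and Lemma 1, $\psi$ is preserving, and hence so is $\Phi$.

It remains to set the value at $1$. If $S$ is hashable, so is $E=\lim_kS^k=\mathbf 1[S=1]$. Now apply Lemma 1 to $\varphi(S)=\Phi(S)(1-E)+\varphi(1)E$. ∎

**Corollary 4.3.** Let $\varphi:[0,1]\to[0,\infty)$.

- If $\varphi$ is nondecreasing, it is preserving if and only if it agrees on $[0,1)$ with a summable series.
- If $\varphi$ is a nonzero rational function, it is preserving if and only if it has no zero in $(0,1)$ and no pole in the closed unit disc.

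*Proof.* A nonzero, nonnegative, nondecreasing series is positive on $(0,1]$, so Theorem 4.2 applies. If the series is zero, then $\varphi(S)=\varphi(1)E$. A rational function is summable exactly when it has no pole in the closed unit disc. If it vanishes at $1$, factor out a power of $1-p$ and use Lemma 1. ∎

For example, $p/(\gamma+(1-\gamma)p)$, with $\gamma>0$, has nonnegative coefficients exactly when $\gamma\ge1$. With asymmetry, it is preserving exactly when $\gamma>1/2$. The function $\sqrt{1+p}-1$ is preserving, whereas $\log(1+p)$ and $\sqrt p$ are not.

The hypothesis at $1$ in Theorem 4.2 cannot be dropped. With $u=1-p$, consider
$$\varphi(p)=u^2\big(\sin^2(\log u)+u^2\big),\qquad\varphi(1)=0.$$
It is positive on $(0,1)$. It is summable because $u\sin(\log u)=\mathrm{Im}\,(1-p)^{1+i}$ has coefficients $O(k^{-2})$. Take $\log u=-j\pi+2\eta$ with $\eta=e^{-j\pi}$ and integer $j\to\infty$. The factor in parentheses and its first two derivatives with respect to $\log u$ are asymptotic to $5\eta^2$, $4\eta$ and $2$. So the left side of (3) is asymptotic to $-6/(25\eta^2)$, while the right side is $-O(j)$. Hence $\varphi$ is not preserving.

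### 4.4 The size of the scale

**Theorem 4.4.** Every $\varphi$ with $\|\varphi\|\le1$ and $\min_{[0,1]}\varphi\ge1/K$ is preserving with scale $\exp(O(K\log2K))$. For all large $K$, some quadratic satisfying these conditions requires scale $\exp(\Omega(K))$.

*Proof.* By Lemma 1, each product in Theorem 4.1 has scale at most $2^{2n+2}$. This gives the upper bound.

For the lower bound, let $\delta=10/K\le1$ and $\psi(p)=(2p-1+2\sqrt\delta)^2+\delta$. Then $\|\psi\|\le10$, so $\varphi=\psi/10$ satisfies the conditions. At $p=1/2$ we have $\psi=5\delta$ and
$$\tfrac14(\log\psi)''=\frac2{5\delta}-\frac{16}{25\delta}=-\frac6{25\delta}.$$
By (3), any scale for $\psi$ is at least $5\delta\exp(3/(50\delta))$. ∎

## 5 Inner Products and Distances

We now fix a family of spaces and require the scale to be bounded independently of the dimension.

### 5.1 Inner products

**Theorem 5.1.** Let $\varphi:[-1,1]\to[0,\infty)$ be continuous, with $\varphi(-1)>0$ and $\varphi(1)>0$. The following are equivalent, with all constants independent of $d$.

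(a) $\varphi(x^\top y)$ has bounded scale over the unit ball of $\mathbb R^d$.

(b) $\varphi(x^\top y)$ has bounded scale over the cube $\{\pm1/\sqrt d\}^d$.

(c) $\varphi$ is a summable power series with no zero in $[-1,1]$.

(d) Over the unit ball, $\varphi(x^\top y)=\mathbb E[u(x)v(y)]$ for a random pair of uniformly bounded nonnegative functions $u,v$.

The sphere lies between the cube and the ball, so it is covered as well.

*Proof.* Clearly (a) implies (b).

Assume (b). Lemma 5 and continuity show that $\varphi$ is a summable series on $[-1,1]$. Let $a_0\in(-1,1)$ be rational and $h=1-|a_0|$. Fix a fraction $|a_0|$ of the coordinates, so that $x$ and $y$ agree on them if $a_0\ge0$ and disagree on them otherwise. On the remaining coordinates, Lemma 5 applies to $\psi(a)=\varphi(a_0+ha)$. If $C$ bounds the scale and $\varphi(a_0)>0$, it gives
$$h^2(\log\varphi)''(a_0)\ge-4\log(C/\varphi(a_0)).$$
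This excludes interior zeros, as in Theorem 3.1. So (c) holds.

Assume (c). The mappings
$$x\mapsto\Big[x;\sqrt{1-\|x\|_2^2};0\Big],\qquad y\mapsto\Big[y;0;\sqrt{1-\|y\|_2^2}\Big]$$
of Neyshabur and Srebro (2015) produce unit vectors and preserve $a=x^\top y$. For unit vectors, a random hyperplane has collision probability $p=1-\arccos(a)/\pi$ (Goemans and Williamson, 1995; Charikar, 2002). Thus $a=-\cos\pi p$.

By Theorem 4.2, the similarity $1+a=1-\cos\pi p$ has scale at most an absolute constant $C_0\ge1$. (This special case also follows from the protocol of Regev and Toner, 2009.) Taking tensor powers, and negating one side if needed, gives
$$\Delta(1\pm a^k)\le C_0\qquad\text{for all }k. \tag{5}$$
Write $\varphi(a)=\sum_kc_ka^k$, and choose $D$ so that $\tau=\sum_{k>D}|c_k|<\frac12\min\varphi$. Then
$$\varphi(a)=Q(a)+\sum_{k>D}|c_k|\big(1+\mathrm{sign}(c_k)a^k\big),\qquad Q(a)=\sum_{k\le D}c_ka^k-\tau.$$
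The infinite sum has scale at most $C_0\tau$. Also $Q\ge\varphi-2\tau>0$ on $[-1,1]$. So $Q(-\cos\pi p)$ is entire and positive on $[0,1]$, and Theorem 4.2 applies to it. This proves (a).

Applying (a) to $\varphi-b$, with $b=\frac12\min\varphi$, and then Lemma 1(c), proves (d).

Finally, assume (d) with $u,v\le M$. Draw $s,t$ independently and uniformly from $[0,M]$, and let $x,y$ collide exactly when $u(x)>s$ and $v(y)>t$. This proves (a) with scale $M^2$. ∎

By (5), zeros of a polynomial at $\pm1$ can be factored out, and the argument against interior zeros applies to any nonzero series. So a nonzero nonnegative polynomial of the relative Hamming distance has bounded scale if and only if it has no *real* root in $(0,1)$. The complex roots excluded by Aumüller et al. are no obstacle.

Part (d) concerns positive random features of the kind used in linear attention (Choromanski et al., 2021). The kernel $e^{t\,x^\top y}$ has exact, bounded, nonnegative features for every $t$, with a bound independent of the dimension. The logistic score $1/(1+e^{-t\,x^\top y})$ has them if and only if $|t|<\pi$, because its nearest poles are at $\pm i\pi/t$.

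As another application, consider the Dice coefficient $D(A,B)=2|A\cap B|/(|A|+|B|)$ of nonempty finite sets, which has no symmetric LSH (Charikar, 2002). It is the inner product of the unit vectors $(e,t)\mapsto\sqrt2\,\mathbf 1[e\in A]\exp(-t|A|)$, with $t\ge0$. It also satisfies $D=J(2-D)$, where $J$ is the Jaccard similarity, which is hashable (Broder, 1997). Hence $\Delta(D)\le1+C_0$.

### 5.2 Euclidean distance

Schoenberg (1938) showed that continuous radial kernels that are positive definite in every dimension are the positive mixtures of Gaussians. For asymmetric hashing, signed mixtures take their place. Here we need the bounds of Theorem 4.1 to be independent of the degree.

**Theorem 5.2.** Let $\kappa:[0,\infty)\to\mathbb R$ be continuous with $\inf\kappa>0$. Then $\kappa(\|x-y\|_2^2)$ has scale bounded independently of $d$ over $\mathbb R^d$ if and only if
$$\kappa(s)=\int_{[0,\infty)}e^{-ts}\,d\mu(t)$$
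for a finite signed measure $\mu$.

*Proof.* Suppose the scale is at most $C$. For any $R>0$, a scaled one-hot encoding of $[q]^d$ has squared distance $R(1-p)$, where $p$ is the fraction of agreeing coordinates. Lemma 3 gives $\kappa(R(1-p))=\sum_jc_jp^j$ on $[0,1)$, with $\sum|c_j|\le C$. Let $\mu_R$ place mass $c_j$ at $j/R$. Then
$$\kappa\big(R(1-e^{-s/R})\big)=\int e^{-ts}\,d\mu_R(t)\qquad(s>0).$$
Take a weak-$*$ convergent sequence of these measures with $R\to\infty$. This gives the representation for $s>0$, and continuity gives it at $0$.

Conversely, normalize $\mu$ to have total variation $1$, and let $\delta=\inf\kappa$. Moving the mass at $t$ to $h\lceil t/h\rceil$ gives a function $\varphi_h(e^{-hs})$ with $\|\varphi_h\|\le1$. By (4), its uniform distance from $\kappa$ is at most $\int_{t>0}\min(1,h/t)\,d|\mu|(t)$, which tends to zero with $h$. So $\varphi_h\ge3\delta/4$ on $[0,1]$ for small $h$. By Lemma 1(a), it suffices to bound $\Delta(\varphi_h(z))$ independently of $h$, where $z=e^{-h\|x-y\|_2^2}$.

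Each $z^j$ is an inner product of unit vectors, and is also the square of one. For $\tau>0$, Theorem 5.1 therefore bounds the scales of $\tau+z^j$ and $\tau+1-z^j$ by a constant $C_\tau\ge1$. By (5), $\Delta(1\pm z^j)\le C_0$.

By Theorem 4.1, $\varphi_h-\delta/2$ is a nonnegative combination of products of at most $\ell$ elementary factors, with total weight at most $M$. Here $\ell$ and $M$ depend only on $\delta$. Add $\tau$ to every factor and call the result $\Psi$. Then $\Delta(\Psi(z))\le MC_\tau^\ell$. The error $E=\Psi-(\varphi_h-\delta/2)$ satisfies
$$\|E\|\le M\big((2+\tau)^\ell-2^\ell\big)\le\delta/2$$
for some $\tau$ depending only on $\delta$. Thus $\delta/2-E(z)$ is a nonnegative combination of $1$ and the functions $1\pm z^j$, with total weight $\delta/2$. Since $\varphi_h=\Psi+(\delta/2-E)$, its scale is at most $MC_\tau^\ell+C_0\delta/2$. ∎

## 6 Bounded Max-Norm Is Not Enough

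The results above might lead one to expect finite scale for every similarity that has finite max-norm and is bounded away from zero. This is false. By (5), $1+\lambda x^\top y$ has finite scale over unit vectors when $0\le\lambda\le1$. For $\lambda>1$, its negative values obstruct hashing even on domains where those values never occur.

**Theorem 6.1.** For every $\lambda>1$ and $0<\eta<1$, there are countable sets $\mathcal X,\mathcal Y$ of unit vectors in $\ell_2$ over which $S(x,y)=1+\lambda x^\top y$ takes values in $[1-\eta,1+\eta]$ and has max-norm at most $1+\lambda$, but $\Delta(S)=\infty$.

*Proof.* The max-norm bound is immediate. It suffices to find, for each $C$, a finite example with $\Delta(S)>C$, since we can place these examples in mutually orthogonal subspaces.

Fix $a\in(-1,-1/\lambda)$ and define $b>0$ by $1+\lambda a=-2b$. Put $M=(b+C)^2/b$, and choose $k\ge1$ with $M|a|^{k+1}\le b/2$. For $x\in\{\pm1\}^d$, let $\chi(x)\in\mathbb R^D$ list the monomials $\chi_I(x)=\prod_{i\in I}x_i$ with $|I|\le k$. Draw $x_1,\dots,x_N,y_1,\dots,y_N$ independently and uniformly, with $N=D^4$. Our unit vectors are these points divided by $\sqrt d$.

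As $d\to\infty$, the following quantities tend to zero in probability, as do their counterparts for the $y_j$.

1. $\max_{i,j}|x_i^\top y_j|/d$. This follows from Hoeffding's inequality, since $N$ is polynomial in $d$.
2. The Frobenius distance of $\frac1N\sum_i\chi(x_i)\chi(x_i)^\top$ from the identity. Its expected square is at most $D^2/N$.
3. $\zeta=\sup_{\|w\|_2\le1}\big[\frac1N\sum_i(w^\top\chi(x_i))_+-\mathbb E(w^\top\chi)_+\big]$. It is nonnegative, and symmetrization and contraction give $\mathbb E\zeta\le2\sqrt{D/N}$.

Fix a sequence of samples along which they all tend to zero. By item 1, $S$ eventually has the required range. Define a linear functional on $N\times N$ matrices by
$$\Lambda(P)=\frac1{N^2}\sum_{i,j}P_{ij}\sum_{|I|\le k}a^{|I|}\chi_I(x_i)\chi_I(y_j).$$
By item 2, $\Lambda$ maps the matrix $\chi_I(x_i)\chi_I(y_j)$ to $a^{|I|}+o(1)$, uniformly over $|I|\le k$. Hence
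$$\Lambda(S+b)=1+b+\lambda a+o(1)=-b+o(1). \tag{6}$$

We next show that $\Lambda$ is almost nonnegative on rectangles. The two terms in item 3 are the support functions of the compact convex sets
$$\Big\{\tfrac1N\sum_iu_i\chi(x_i):u\in[0,1]^N\Big\}\quad\text{and}\quad\Big\{\mathbb E[u\chi]:\ u:\{\pm1\}^d\to[0,1]\Big\}.$$
So every point of the first set is within Euclidean distance $\zeta$ of the second. The second lies in the unit ball, by Parseval's identity. Consequently, for any $A,B\subseteq[N]$, there are $u,v:\{\pm1\}^d\to[0,1]$ whose Fourier coefficients satisfy
$$\Lambda(\mathbf 1_A\mathbf 1_B^\top)=\sum_{|I|\le k}a^{|I|}\hat u(I)\hat v(I)+o(1),$$
uniformly in $A,B$. The sum over *all* $I$ equals $\mathbb E[u(X)v(Y)]\ge0$ for an $a$-correlated pair. The terms with $|I|>k$ contribute at most $|a|^{k+1}$ in absolute value. Thus $\Lambda(\mathbf 1_A\mathbf 1_B^\top)\ge-|a|^{k+1}-o(1)$.

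If $\Delta(S)\le C$, Lemma 1(c) now gives $\Lambda(S+b)\ge-M|a|^{k+1}-o(1)\ge-b/2-o(1)$. For large $d$, this contradicts (6). ∎

## 7 Conclusion

Allowing a constant factor, we characterized exact asymmetric hashing in three settings:

- A transformation that does not vanish as $p\uparrow1$ preserves hashability if and only if it is a summable power series on $[0,1)$ and positive on $(0,1)$.
- A continuous function of the inner product, positive at $\pm1$, can be hashed over cubes, spheres or balls of all dimensions if and only if it is a positive summable power series.
- A continuous radial kernel that is bounded away from zero can be hashed over Euclidean spaces of all dimensions if and only if it is a signed mixture of Gaussians of finite total weight.

In the first setting, asymmetry replaces positivity of the coefficients by positivity of the values. For general similarities, positivity and bounded max-norm do not suffice.

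Two questions remain. One is the logarithmic gap in Theorem 4.4. The other is the case of functions that tend to zero at an end of their range. We settled it for rational transformations, but the example in Section 4.3 shows that the general answer involves further conditions.
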